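\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
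\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MMD}{MMD}

\title{Optimal Evidence from Approachability Residuals:\\
A Dimension-Free Chernoff Rate for Testing by Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much evidence against a convex conditional-mean null can be
guaranteed from the position of the empirical mean. Let the observations lie in
the unit ball of a Hilbert space, and let the target $S$ be any closed convex
subset that meets the open ball. Write $I_S(x)$ for the least binary relative
entropy between $x$ and a point of $S$, computed along the chord through the two
points. We construct a bettor on support-function residuals whose wealth
satisfies
\[
  \log K_T\geq T\,I_S(\bar r_T)-\tfrac12\log T-\frac{26}{(1-\dist(0,S))^2}
\]
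on every path and at every time. The same bettor obeys a second bound, in which
the regret is $(1+o(1))\log\log T$ plus a term logarithmic in $TI_S(\bar r_T)$.
Neither bound involves the dimension. For every target other than the whole
ball, the rate $I_S$, the coefficient $1/2$ of $\log T$, and the coefficient $1$
of $\log\log T$ are all optimal. In Zhao's Blackwell--betting transfer theorem,
this removes the regret of the direction learner and improves the exponent
$\delta^2/(4B^2)$ by a factor that is at least two and can be arbitrarily large.
The guarantees carry over to controlled experiments.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A betting test accumulates wealth through wagers that are not favorable under
the null. It stops when the wealth reaches $1/\alpha$, which by Ville's
inequality has null probability at most $\alpha$ \citep{ville,shafer}. Suppose
the null places the conditional means of vectors $r_t$ in a convex set $S$. The
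natural wagers are then on the residuals $\ip{w}{r_t}-h_S(w)$, where $h_S$ is the
support function. These residuals are also what a player controls in Blackwell
approachability \citep{blackwell,abernethy,shimkin}.

\citet{zhao} makes this link quantitative. An online convex optimization (OCO)
algorithm with regret $a_T$ chooses $w_t$, and a scalar bettor with regret
$\ell_T$ chooses the stake. If the residuals are bounded by $B$ and
$D_T=\dist(\bar r_T,S)$, Theorem~5.1 of that paper gives
\begin{equation}
  \log K_T\geq\frac{T}{4B^2}\Bigl(D_T-\frac{a_T}{T}\Bigr)_+^2-\ell_T.
  \label{eq:zhao}
\end{equation}
Its Theorem~5.3 deduces the growth rate $\delta^2/(4B^2)$ in a controlled
experiment with separation $\delta$. Since $a_T$ is in general of order
$\sqrt T$, the bound falls short of its own leading term by order $\sqrt T$ at a
fixed gap.

We ask for the best inequality of this kind, that is, the largest wealth that
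can be guaranteed as a function of $T$ and $\bar r_T$. The answer is governed by
a relative entropy $I_S$ and is attained by a variant of Blackwell's algorithm.
The bettor projects the running mean onto $S$ in this relative entropy, and the
normal vector at the projection supplies both the direction and the stake. The
difficulty is to show that learning a direction in infinitely many dimensions
costs no more than learning the bias of a coin. We prove this through an
inequality for rank-one perturbations of $2\times2$ matrices.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
  \item For an arbitrary convex target we prove a pathwise transfer with rate
  $I_S$ and dimension-free regret $\frac12\log T+O(1)$, together with an
  iterated-logarithm version (Theorem~\ref{thm:main}).
  \item Under the hypotheses of \eqref{eq:zhao}, this yields
  \[
    \log K_T\geq T\kl\Bigl(\frac12+\frac{D_T}{2B},\frac12\Bigr)-\frac12\log T-26
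    \geq\frac{TD_T^2}{2B^2}-\frac12\log T-26
  \]
  (Corollary~\ref{cor:euclid}). We also bound the expected rejection time, with
  the minimax leading constant (Corollary~\ref{cor:time}).
  \item We prove that the rate and both regret coefficients are optimal for each
  individual target (Theorem~\ref{thm:lower}).
  \item In the controlled game, one algorithm gives the improved exponent,
  stochastic approachability at the iterated-logarithm rate, and deterministic
  approachability at rate $T^{-1/2}$ (Theorem~\ref{thm:controlled}).
\end{enumerate}

Optimality here refers to guarantees expressed through the mean. A procedure
that uses other features of the data can be faster on particular alternatives,
and our additive constants are not optimized. Averaging our wealth with that of
any other valid procedure keeps both guarantees at a cost of $\log2$.

\section{The Protocol and Its Rate Function}
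\label{sec:setup}

This section fixes the betting protocol and introduces the divergence that
replaces Euclidean distance.

\subsection{Betting on support residuals}
\label{sec:protocol}

Let $\cH$ be a separable real Hilbert space with closed unit ball $\Bb$ and open
unit ball $\Bb^\circ$. The payoffs $r_t\in\Bb$ are adapted to $(\cF_t)$, and
$m_t=\E[r_t\mid\cF_{t-1}]$. The target $S\subset\Bb$ is closed and convex and
meets $\Bb^\circ$. Let $s^\circ$ be its point of least norm, and put
\[
  \Lambda=\frac1{1-\norm{s^\circ}}.
\]
The null states that $m_t\in S$ almost surely for all $t$. Throughout,
$\alpha\in(0,1)$, and $C$ denotes an absolute constant that may change between
occurrences.

A \emph{bettor} starts from $K_0=1$, chooses predictable vectors $\beta_t$, and
sets
\begin{equation}
  K_t=K_{t-1}\bigl(1+\ip{\beta_t}{r_t}-h_S(\beta_t)\bigr),
  \qquad h_S(\beta)=\sup_{s\in S}\ip{\beta}{s}.
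  \label{eq:wealth}
\end{equation}
The multiplier must be nonnegative for every $r_t\in\Bb$. Under the null,
$(K_t)$ is a nonnegative supermartingale, so
$\tau_\alpha=\inf\{t\geq1:K_t\geq1/\alpha\}$ is finite with probability at most
$\alpha$. This is the update of \citet{zhao}, except that the stake
$\norm{\beta_t}$ is limited only by solvency.

The setting of \eqref{eq:zhao} is a special case with $\Lambda=1$. There $S$ is
compact and convex, and every admissible payoff $r$ satisfies
$|\ip wr-h_S(w)|\leq B$ for all $w\in\Bb$. Taking $w$ parallel to $s-r$ gives
$\norm{r-s}\leq B$ for every $s\in S$. Fix one admissible $r'$ and let $s'$ be
its Euclidean projection onto $S$. Then $\norm{s-s'}\leq\norm{s-r'}\leq B$ for
$s\in S$. The map $y\mapsto(y-s')/B$ therefore sends the payoffs and the target
into $\Bb$, and the new target contains the origin.

\subsection{Relative entropy along chords}

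Let $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and
$\varphi(\delta)=\kl(\frac{1+\delta}2,\frac12)$. For $x,s\in\Bb$ define
\begin{equation}
  \kappa(x,s)=\int_0^1\frac{(1-u)\norm{x-s}^2}{1-\norm{s+u(x-s)}^2}\,du,
  \qquad
  I_S(x)=\inf_{s\in S}\kappa(x,s),
  \label{eq:kappa}
\end{equation}
with $\kappa(x,x)=0$. The function $\kappa$ is smooth on
$\Bb^\circ\times\Bb^\circ$. If $x\neq s$, the line through the two points meets
the unit sphere at distinct points $e_+,e_-$, and we write
\begin{equation}
  x=qe_++(1-q)e_-,\qquad s=pe_++(1-p)e_-,\qquad q>p.
  \label{eq:chord}
\end{equation}

\begin{lemma}[Chord divergence]
\label{lem:chord}
\leavevmode
\begin{enumerate}[(a)]
  \item In the notation \eqref{eq:chord}, $\kappa(x,s)=\kl(q,p)$.
  \item $\kappa(x,s)\geq\frac12\norm{x-s}^2$, and
  $\kappa(x,s)\geq\kl\bigl(\frac{1+\ip wx}2,\frac{1+\ip ws}2\bigr)$ for every
  unit vector $w$.
  \item $\kappa$ is jointly convex. The function $I_S$ is finite, convex, and
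  weakly lower semicontinuous. Its defining infimum is attained, and the
  minimizers lie in $\Bb^\circ$ if $x\notin S$ or $x\in\Bb^\circ$.
  \item If $0\in S$, then
  $I_S(x)\geq\varphi(\dist(x,S))\geq\frac12\dist(x,S)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y=ae_++(1-a)e_-$ we have $1-\norm y^2=a(1-a)\norm{e_+-e_-}^2$. Thus
\eqref{eq:kappa} is Taylor's formula for $\kl(\cdot,p)$, which proves (a). The
first part of (b) is immediate. The second is data processing for the channel
that sends $e_\pm$ to a coin of bias $(1+\ip w{e_\pm})/2$.

The integrand in \eqref{eq:kappa} equals
\begin{equation}
  (1-u)\sup_{v\in\cH}
  \bigl\{2\ip v{x-s}-\norm v^2\bigl(1-\norm{s+u(x-s)}^2\bigr)\bigr\},
  \label{eq:variational}
\end{equation}
a supremum of continuous convex functions of $(x,s)$. Hence $\kappa$ is convex
and, by Fatou's lemma, lower semicontinuous. It is then also weakly lower
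semicontinuous. Now (c) follows because $S$ is weakly compact,
$\kappa(x,s^\circ)<\infty$, and $\kappa(x,s)=\infty$ when $\norm s=1$ and
$x\neq s$.

For (d), let $\delta=\dist(x,S)>0$ and choose a unit vector $w$ with
$\ip wx=h+\delta$, where $h=h_S(w)\geq0$. By (b) and the monotonicity of $\kl$,
\[
  I_S(x)\geq\kl\Bigl(\frac{1+h+\delta}2,\frac{1+h}2\Bigr)
  =\int_0^1\frac{(1-u)\delta^2\,du}{1-(h+u\delta)^2}
  \geq\int_0^1\frac{(1-u)\delta^2\,du}{1-(u\delta)^2}
  =\varphi(\delta)\geq\frac{\delta^2}2.\qedhere
\]
\end{proof}

For $x\in\Bb^\circ$ the minimizer is unique and is a Borel function of $x$
(Appendix~\ref{app:measurable}). We call it the \emph{chord projection} of $x$.
To any pair $x,s\in\Bb^\circ$ we attach two affine functions,
\begin{equation}
  \theta(r)=\kappa(x,s)+\ip{\nabla_x\kappa(x,s)}{r-x},
  \qquad
  L(r)=1-\ip{\nabla_s\kappa(x,s)}{r-s}.
  \label{eq:tangents}
\end{equation}
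If $s$ is the chord projection of $x$, first-order optimality shows that
$\beta=-\nabla_s\kappa(x,s)$ satisfies $h_S(\beta)=\ip\beta s$. Together with
joint convexity, this gives
\begin{equation}
  L(r)=1+\ip\beta r-h_S(\beta),
  \qquad \theta\leq I_S\ \text{on }\Bb,
  \qquad \theta(x)=I_S(x).
  \label{eq:normal}
\end{equation}

\subsection{A two-by-two matrix representation}
\label{sec:matrix}

A single round involves only three vectors $x,s,r$. Choose a three-dimensional
subspace containing them, enlarging $\cH$ if necessary, and identify it with
$\R^3$. With the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$, put
$\rho(y)=\frac12(\Id+\sum_iy_i\sigma_i)$. This affine map takes values in the
Hermitian $2\times2$ matrices. The eigenvalues of $\rho(y)$ are
$(1\pm\norm y)/2$, and $\Tr(\rho(y)\rho(y'))=(1+\ip y{y'})/2$.

For positive definite $A,W$, write $R=(A+uW)^{-1}$ and define
\[
  \cD(A,W)=\int_0^\infty\Bigl\{\frac{\Tr A}{1+u}-\Tr(ARW)\Bigr\}du.
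\]
This is the Belavkin--Staszewski relative entropy \citep{bs}. We derive the
properties that we need. Let $x,s\in\Bb^\circ$ be as in \eqref{eq:chord}. Write
$\rho(e_\pm)=\psi_\pm\psi_\pm^*$ with unit vectors $\psi_\pm$, and let $V$ be the
invertible matrix with these columns. Then
\begin{equation}
  \rho(x)=V\diag(q,1-q)V^*,\qquad\rho(s)=V\diag(p,1-p)V^*.
  \label{eq:congruence}
\end{equation}
If $A=V\diag(a_i)V^*$ and $W=V\diag(b_i)V^*$, then
$\Tr(ARW)=\sum_ia_ib_i/(a_i+ub_i)$, and so $\cD(A,W)=\sum_ia_i\log(a_i/b_i)$.
Consequently, for $n,n'>0$,
\begin{equation}
  \cD\bigl(n\rho(x),n'\rho(s)\bigr)=n\kappa(x,s)+n\log(n/n').
  \label{eq:D-kappa}
\end{equation}
The case $x=s$ follows by using any chord through $x$.

For Hermitian $z$, define the linear functionals
\[
  \Theta(z)=\partial_A\cD[z]-\Tr z,\qquad
  \cL(z)=-\partial_W\cD[z],\qquad
  \cG(z)=\cL(z)-\Theta(z)-\Tr z.
\]
Using $ARW=W-uWRW=(A-ARA)/u$ and differentiating under the integral, we obtain
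\begin{align}
  \Theta(z)+\Tr z&=\int_0^\infty\Bigl\{\frac{\Tr z}{1+u}-u\Tr(WRzRW)\Bigr\}du,
  \qquad
  \cL(z)=\int_0^\infty\Tr(ARzRA)\,du,
  \label{eq:derivatives}\\
  \cG(z)&=\int_0^\infty\frac u{1+u}\Tr\bigl((A-W)RzR(A-W)\bigr)\,du.
  \label{eq:gap}
\end{align}
Differentiation is justified because these integrands are $O((1+u)^{-2})$,
locally uniformly in $(A,W)$. To check \eqref{eq:gap}, take $z=\psi\psi^*$ and
apply the identity $(1+u)(\norm a^2+u\norm b^2)=\norm{a+ub}^2+u\norm{a-b}^2$ to
$a=AR\psi$ and $b=WR\psi$, for which $a+ub=\psi$. Differentiating
\eqref{eq:D-kappa} at $A=n\rho(x)$ and $W=nc\rho(s)$, with $c>0$, gives
\begin{equation}
  \Theta(\rho(r))=\theta(r)-\log c,\qquad\cL(\rho(r))=L(r)/c.
  \label{eq:dictionary}
\end{equation}

\begin{lemma}[Tangent functions]
\label{lem:tangent}
Let $x,s\in\Bb^\circ$ and $r\in\Bb$. Then $L(r)\geq e^{\theta(r)}>0$. With
$y_v=x+v(s-x)$ and $Q(y)=1+\norm y^2-2\ip yr$,
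\begin{equation}
  L(r)-1-\theta(r)=\norm{x-s}^2\int_0^1\frac{v\,Q(y_v)}{(1-\norm{y_v}^2)^2}\,dv.
  \label{eq:gap-vector}
\end{equation}
If $s$ is the chord projection of $x$, then $L(0)\leq\Lambda$ and
$L\leq2\Lambda$ on $\Bb$.
\end{lemma}

\begin{proof}
Positivity of $L(r)$ follows from \eqref{eq:derivatives}. Taking $c=L(r)$ in
\eqref{eq:dictionary} gives $\log L(r)-\theta(r)=\cG(\rho(r))\geq0$. Next take
$n=c=1$ and $v=u/(1+u)$. Then
\[
  (A-W)^2=\frac{\norm{x-s}^2}4\,\Id,\qquad
  R=\frac{\rho(y_v)^{-1}}{1+u},\qquad
  \Tr\bigl(\rho(r)\rho(y)^{-2}\bigr)=\frac{4Q(y)}{(1-\norm y^2)^2}.
\]
Substitution in \eqref{eq:gap} gives \eqref{eq:gap-vector}. Finally, positivity
on $\Bb$ implies $\norm{\nabla L}\leq L(0)$. Hence $L\leq2L(0)$ on $\Bb$, and by
\eqref{eq:normal}, $1\geq L(s^\circ)\geq(1-\norm{s^\circ})L(0)$.
\end{proof}

\section{From a Chord Projection to a Wealth Bound}
\label{sec:wealth}

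The bettor will use the multiplier $L$ attached to the running mean and its
projection. The usual follow-the-leader analysis would pay for the curvature of
$\kappa$ in all directions. The next proposition shows that the gap $\cG$
absorbs this curvature, apart from a log-determinant and a term that telescopes
to a constant.

\begin{proposition}[One-step matrix inequality]
\label{prop:matrix}
Let $A\succeq\lambda\Id$ with $\lambda>0$, let $W\succ0$, and let $z\succeq0$
have trace one. Put $U=\Tr A^{-1}-\Tr(A+z)^{-1}$ and
\[
  X=\cD(A+z,W)-\cD(A,W)-\cL(z)-\frac12\log\frac{\det(A+z)}{\det A}.
\]
Then $X\leq\bigl(2+\frac{1+1/\lambda}{12}\bigr)U$. If $\lambda\geq3$, then also
$X\leq6U-\frac12\cG(z)$.
\end{proposition}

\begin{proof}
The matrix inverse is operator convex, $\log\det$ is concave, and
$ARW=W-uWRW$. Thus $X$ is convex in $z$, $U$ is concave, and $\cG$ is linear. It
therefore suffices to treat $z=\psi\psi^*$ with $\norm\psi=1$. Set
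\[
  \varepsilon_1=\psi^*A^{-1}\psi,\qquad
  \varepsilon_2=\norm{A^{-1}\psi},\qquad
  k_0=\frac{\varepsilon_1}{1+\varepsilon_1}.
\]
Then $\varepsilon_1\leq\varepsilon_2\leq1/\lambda$. The determinant ratio is
$1+\varepsilon_1$, and $U=\varepsilon_2^2/(1+\varepsilon_1)$. In particular,
\begin{equation}
  \max\{\varepsilon_1-\log(1+\varepsilon_1),\ \varepsilon_2k_0,\ k_0^2\}\leq U,
  \qquad
  \varepsilon_2^2\leq(1+1/\lambda)U.
  \label{eq:U-bounds}
\end{equation}

For each $u>0$ let $y=R\psi$, $\omega=\psi^*y\in[0,\varepsilon_1]$,
$\xi=(A-W)y$, and $v=u/(1+u)$. The Sherman--Morrison formula, together with
\eqref{eq:derivatives} and \eqref{eq:gap}, gives
\begin{equation}
  X=\int_0^\infty\frac{u\,\omega}{1+\omega}\norm{Wy}^2du-\cG(z)
    -\frac12\log(1+\varepsilon_1),
  \qquad
  \cG(z)=\int_0^\infty v\norm\xi^2du.
  \label{eq:X}
\end{equation}
Since $Ay+uWy=\psi$, we have
\[
  Wy=\frac{\psi-\xi}{1+u},\qquad Ay=\frac{\psi+u\xi}{1+u},\qquad
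  \omega=(A^{-1}\psi)^*Ay\leq\frac{\varepsilon_1}{1+u}+v\varepsilon_2\norm\xi.
\]
Use $\norm{\psi-\xi}^2\leq1+2\norm\xi+\norm\xi^2$. Bound $\omega/(1+\omega)$ by
$\omega$ in the first of these three terms and by $k_0$ in the other two. This
yields
\begin{equation}
  \frac{u\,\omega}{1+\omega}\norm{Wy}^2
  \leq\frac{u\varepsilon_1}{(1+u)^3}+Z,
  \qquad
  Z=\frac v{1+u}\bigl\{(v\varepsilon_2+2k_0)\norm\xi+k_0\norm\xi^2\bigr\}.
  \label{eq:Z}
\end{equation}
The first term on the right integrates to $\varepsilon_1/2$. Because
$1-k_0/(1+u)\geq v$,
\[
  Z-v\norm\xi^2
  \leq\frac{v\varepsilon_2+2k_0}{1+u}\,v\norm\xi-v^2\norm\xi^2
  \leq\frac{(v\varepsilon_2+2k_0)^2}{4(1+u)^2}.
\]
As $dv=du/(1+u)^2$, the right side integrates to
$\varepsilon_2^2/12+\varepsilon_2k_0/2+k_0^2$. The first claim now follows from
\eqref{eq:X} and \eqref{eq:U-bounds}.

If $\lambda\geq3$, then $k_0\leq\min\{1/4,\varepsilon_2\}$. Completing the square
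again gives
\[
  Z-\frac v2\norm\xi^2\leq\frac{v(v+2)^2\varepsilon_2^2}{(1+u)^2}.
\]
This integrates to $43\varepsilon_2^2/12\leq43U/9$. Hence
$X+\frac12\cG(z)\leq(\frac12+\frac{43}9)U\leq6U$.
\end{proof}

\subsection{Following the projection}

Add a pseudo-observation of weight $\nu=1/(2\Lambda)$ at the origin. For
$t\geq0$ let
\begin{equation}
  x_t=\frac1{t+\nu}\sum_{i=1}^tr_i,\qquad
  s_t=\text{the chord projection of }x_t,\qquad
  \beta_{t+1}=-\nabla_s\kappa(x_t,s_t).
  \label{eq:algorithm}
\end{equation}
Let $\theta_t,L_t$ be the functions \eqref{eq:tangents} at $(x_t,s_t)$. By
\eqref{eq:normal} and Lemma~\ref{lem:tangent}, these vectors define a bettor. Its
wealth is $K^0_T=\prod_{t<T}L_t(r_{t+1})$. We track the quantities
\[
  J_T=T\,I_S(\bar r_T),\qquad
  \Phi_t=(t+\nu)I_S(x_t),\qquad
  N_t=(t+\nu)(1-\norm{x_t}^2),
\]
and write $\Delta$ for the increment from $t$ to $t+1$. We have $N_0=\nu$, and
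expanding the square gives
\begin{equation}
  \Delta N_t=1-\norm{r_{t+1}}^2+\frac{t+\nu}{t+\nu+1}\norm{r_{t+1}-x_t}^2\in[0,4].
  \label{eq:dN}
\end{equation}
Also $I_S(0)\leq\kappa(0,s^\circ)=-\frac12\log(1-\norm{s^\circ}^2)
\leq\frac12\log\Lambda$, so that $\Phi_0\leq1/10$.

\begin{lemma}[Potential increments]
\label{lem:increments}
Write $L=L_t(r_{t+1})$, $\theta=\theta_t(r_{t+1})$, and
$U_t=4/N_t-4/N_{t+1}\geq0$. Then
\begin{align}
  \Delta\Phi_t&\leq\log L+\tfrac12\Delta\log N_t+\tfrac{29}{12}\Lambda U_t,
  \label{eq:step1}\\
  \Delta\Phi_t&\leq\log L+\tfrac12\Delta\log N_t+6U_t-\tfrac12(\log L-\theta)
  \qquad\text{if }N_t\geq12.
  \label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
Put $n=t+\nu$. Apply Proposition~\ref{prop:matrix} with $A=n\rho(x_t)$,
$W=nL\rho(s_t)$, and $z=\rho(r_{t+1})$, so that $A+z=(n+1)\rho(x_{t+1})$. We have
$\det A=nN_t/4$ and $\Tr A^{-1}=4/N_t$, and likewise for $A+z$. The least
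eigenvalue of $A$ is $n(1-\norm{x_t})/2\geq\max\{1/(4\Lambda),N_t/4\}$. By
\eqref{eq:dictionary}, $\cL(z)=1$ and $\cG(z)=\log L-\theta$. By
\eqref{eq:D-kappa},
\[
  X=(n+1)\kappa(x_{t+1},s_t)-\Phi_t-\log L-\tfrac12\Delta\log N_t
    +\bigl\{(n+\tfrac12)\log(1+1/n)-1\bigr\}.
\]
The term in braces is nonnegative, and $(n+1)\kappa(x_{t+1},s_t)\geq\Phi_{t+1}$.
It remains to note that $2+(1+4\Lambda)/12\leq29\Lambda/12$.
\end{proof}

\begin{theorem}[Dimension-free chord monitor]
\label{thm:base}
On every path and for every $T\geq1$,
\begin{align}
  \log K^0_T&\geq\Phi_T-\tfrac12\log N_T-20\Lambda^2,
  \label{eq:base-smoothed}\\
  \log K^0_T&\geq J_T-\tfrac12\log T-25\Lambda^2.
  \label{eq:base}
\end{align}
\end{theorem}

\begin{proof}
Sum \eqref{eq:step1} and use $\sum_tU_t\leq4/\nu=8\Lambda$. The resulting
constant is at most
$\frac1{10}+\frac12\log(2\Lambda)+\frac{58}3\Lambda^2\leq20\Lambda^2$, which
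proves \eqref{eq:base-smoothed}. Appendix~\ref{app:smoothing} bounds the effect
of the pseudo-observation as follows:
\begin{equation}
  J_T-\frac{7+\log Y_T}2\leq\Phi_T\leq J_T+\frac1{10},
  \qquad
  Y_T=\min\Bigl\{\frac{4\Lambda}{1-\norm{x_T}},\ 16\Lambda^2(1+J_T)\Bigr\}.
  \label{eq:smoothing}
\end{equation}
Since $Y_TN_T\leq8\Lambda(T+\nu)\leq12\Lambda T$ and
$\frac72+\frac12\log(12\Lambda)\leq5\Lambda^2$, we obtain \eqref{eq:base}.
\end{proof}

\subsection{Reduced stakes near the target}

When $\Phi_t$ is small compared with $N_t$, staking only a fraction of
$\beta_{t+1}$ lowers the regret. Call a time $t$ \emph{regular} if $N_t\geq12$
and $\Phi_t\leq N_t/48$.

\begin{lemma}[Fractional stakes]
\label{lem:fraction}
If $t$ is regular, then $\Delta\Phi_t\leq4$. Moreover, for every $a\in[0,1]$, in
the notation of Lemma~\ref{lem:increments},
\[
  a\,\Delta\Phi_t\leq\log(1-a+aL)+\frac a2\Delta\log N_t+6U_t
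  -\frac{a(1-a)}{54}\,\frac{\Delta N_t}{N_t}\,\Phi_t.
\]
\end{lemma}

\begin{proof}
Put $g=1-\norm{x_t}^2$, $d=\norm{x_t-s_t}$, and $\kappa=\kappa(x_t,s_t)$. Then
$\kappa/g=\Phi_t/N_t\leq1/48$. For $y$ on the segment $[x_t,s_t]$, the number
$1-\norm y^2$ differs from $g$ by at most $2d$. Thus $\kappa\geq d^2/(2g+4d)$,
which forces $d\leq g/4$. It follows that $1-\norm y^2\in[g/2,3g/2]$ on the
segment. From \eqref{eq:kappa} we get
\[
  \kappa\leq\frac{d^2}g,\qquad
  \norm{\nabla_s\kappa}\leq\frac{2d}g+\frac{8d^2}{3g^2}\leq\frac23,
  \qquad L\leq3.
\]
Now \eqref{eq:step2} gives $\Delta\Phi_t\leq\log3+\frac12\log\frac43+2\leq4$.

Let $Q$ be as in Lemma~\ref{lem:tangent}, with $r=r_{t+1}$. The number
$\sqrt{Q(y)}$ is the distance in $\cH\oplus\R$ from $(y,0)$ to the unit vector
$(r,\sqrt{1-\norm r^2})$. Hence $\sqrt{Q(x_t)}\geq1-\norm{x_t}\geq g/2\geq2d$,
and so $Q(y)\geq Q(x_t)/4$ on the segment. By \eqref{eq:dN},
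$Q(x_t)\geq\Delta N_t$. Therefore \eqref{eq:gap-vector} yields
\begin{equation}
  L-1-\theta\geq\frac{d^2Q(x_t)}{18g^2}\geq\frac{\Delta N_t}{18N_t}\,\Phi_t.
  \label{eq:gap-lower}
\end{equation}
For $0<L\leq3$ we also have
\[
  \log(1-a+aL)-a\log L\geq\frac{a(1-a)}3(L-1-\log L).
\]
Indeed, both sides vanish at $L=1$, and the derivative of the left side is
$3/(1-a+aL)\geq1$ times that of the right side. Multiply \eqref{eq:step2} by $a$
and insert this inequality. Since $\log L\geq\theta$ and $a/2\geq a(1-a)/3$, the
two negative terms add up to at most $-\frac13a(1-a)(L-1-\theta)$. Conclude with
\eqref{eq:gap-lower}.
\end{proof}

For each integer $j\geq5$, open an account $K^j$ with initial capital one. It
does not bet before the first time $t_j$ at which $N_t\geq e^{j/2}$. For
$t\geq t_j$ it stakes $a_j(N_t)\beta_{t+1}$, where
\[
  a_j(N)=\frac{N^{1/54}}{N^{1/54}+e^j}.
\]
Its multiplier is $1-a_j(N_t)+a_j(N_t)L_t(r_{t+1})$. Let
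$\mathcal J=\{0,5,6,7,\dots\}$ index these accounts and $K^0$.

\begin{proposition}[Choice of scale]
\label{prop:scale}
On every path and for every $T\geq1$, there are $j\in\mathcal J$ with
$j\leq\log(T+1)$ and $t\leq T$ such that
\[
  \log K^j_t\geq J_T-82\log(1+J_T)-C\Lambda^2.
\]
\end{proposition}

\begin{proof}
Put $P=1+\Phi_T$. By \eqref{eq:smoothing}, it suffices to prove the lower bound
$\Phi_T-81\log P-C\Lambda^2$. If $N_T^{1/54}<10^4eP^3$, this follows from
\eqref{eq:base-smoothed} with $j=0$ and $t=T$. Otherwise let $j$ be the integer
with
\[
  P\leq N_T^{1/54}e^{-j}<eP.
\]
Then $e^{j/2}\geq100P$ and $e^j\leq N_T\leq T+1$. In particular, $j\geq5$ and
$1\leq t_j\leq T$.

Suppose some $t\in[t_j,T]$ is not regular. Since $N_t\geq100P$, this means that
$\Phi_t>N_t/48$. By \eqref{eq:base-smoothed},
\[
  \log K^0_t\geq\frac{N_t}{48}-\frac12\log N_t-20\Lambda^2
  \geq\frac{N_t}{100}-C\Lambda^2\geq\Phi_T-C\Lambda^2.
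\]

Now suppose that all these times are regular, and abbreviate $a_t=a_j(N_t)$. The
function $a_j$ is increasing and concave, so
$0\leq\Delta a_t\leq a_t(1-a_t)\Delta N_t/(54N_t)$. Lemma~\ref{lem:fraction}
gives
\[
  \Delta(a_t\Phi_t)\leq a_t\Delta\Phi_t+(\Phi_t+4)\Delta a_t
  \leq\Delta\log K^j_t+\frac{a_t}2\Delta\log N_t+6U_t+4\Delta a_t.
\]
Sum over $t_j\leq t<T$. The last two terms contribute at most $6$, and
\[
  \sum_ta_t\Delta\log N_t\leq\int_0^{N_T}a_j(N)\frac{dN}N\leq54\log(1+eP).
\]
At the start, $N_{t_j}\leq e^{j/2}+4$, so
$a_{t_j}\Phi_{t_j}\leq N_{t_j}^2e^{-j}/48\leq1$. At the end,
$(1-a_T)\Phi_T\leq\Phi_T/(1+P)\leq1$. Hence
$\log K^j_T\geq\Phi_T-27\log(1+eP)-8$.
\end{proof}

\section{Two Specializations}
\label{sec:examples}

The following two targets have explicit rates. In both, the gain over earlier
exponents can be arbitrarily large.

\subsection{Tolerance nulls and kernel MMD}

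Let $S=b\Bb$ with $0\leq b<1$, so that $\Lambda=1$. If $\norm x=b+\delta$ with
$\delta>0$, then
\[
  I_S(x)=\kl\Bigl(\frac{1+b+\delta}2,\frac{1+b}2\Bigr)
  \geq\frac{\delta^2}{2(1-b^2)}.
\]
Lemma~\ref{lem:chord}(b) gives one half of the equality, and the diameter through
$x$ gives the other. When the payoffs range over $\Bb$, the least admissible
constant in \eqref{eq:zhao} is $B=1+b$. The exponent thus improves by a factor of
at least $2(1+b)/(1-b)$. For a feature map $\phi$ with values in $\Bb$ and
$r_t=(\phi(X_t)-\phi(Y_t))/2$, this gives a test of $\MMD\leq2b$. The case $b=0$
is the two-sample problem of \citet{shekhar}.

\subsection{Hoeffding's relative-entropy inequality in a Hilbert ball}

Suppose $m_t=\mu\in\Bb^\circ$ for all $t$. Theorem~\ref{thm:base} with
$S=\{\mu\}$ and Ville's inequality give
\[
  \Pp\Bigl(\exists T\geq1:\ T\kappa(\bar r_T,\mu)\geq
  \log\frac{\sqrt T}\alpha+\frac{25}{(1-\norm\mu)^2}\Bigr)\leq\alpha.
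\]
In dimension one, $\kappa$ is the exponent of \citet[Theorem~1]{hoeffding}. In
higher dimension it depends on the direction of the deviation. For example, let
$\norm\mu^2=1-\delta^2$ and $x=\mu+\delta w$, with $w\perp\mu$ a unit vector.
Then $\kappa(x,\mu)=\log2$ for every $\delta\in(0,1]$. The Bennett inequality of
\citet{pinelis}, applied with the worst-case variance $\delta^2$ and increment
bound $1+\norm\mu$, has exponent at most $\delta\log(1+1/\delta)$ at this
deviation. That exponent tends to zero with $\delta$.

\section{Optimal Blackwell--Betting Reductions}
\label{sec:reductions}

We first locate the construction among earlier results. We then prove the
transfer theorem, show that it is optimal, and apply it to controlled
experiments.

\subsection{Three lines of earlier work}

The first line is free of the dimension. For $S=\{0\}$, the Krichevsky--Trofimov
bettor of \citet{orabonapal} already achieves
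$T\varphi(\norm{\bar r_T})-\frac12\log T-O(1)$ in a Hilbert space. This is the
closest predecessor of Theorem~\ref{thm:base}, and we claim no novelty for that
case. Its proof uses a potential that depends only on $\norm{\sum_tr_t}$, which
has no direct counterpart for an off-center or composite target. The
inequalities of \citet{pinelis}, \citet{martinez}, and \citet{janz} adapt to the
variance or covariance of a martingale. Their exponents are of Bennett or
Bernstein type.

The second line competes with the best constant bet, a benchmark at least as
large as $J_T$. Universal portfolios do this for scalar and vector means
\citep{orabonajun,ryu,waudby}, with regret of order $d\log T$ in dimension $d$.
For a total-variation ball on $d$ letters, \citet{saha} bet against the reverse
information projection of a smoothed empirical law, with regret of order
$(d-1)\log T$. They also average with a second process to handle small gaps.
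Our rule \eqref{eq:algorithm} follows the same plug-in principle at the level of
means. \citet{sandoval} study log-optimal selection among several data sources,
which we do not address. The contribution here is that the minimax benchmark
$J_T$ costs only the one-dimensional regret, for every target and in any
dimension.

The third line concerns the rate function. \citet{matsumoto} identified the
Belavkin--Staszewski entropy as the least relative entropy between two mixtures
with prescribed averages, and \citet{ruibal} give it a large-deviation
interpretation. Two-point laws also minimize relative entropy under mean and
variance constraints \citep{nishiyama}. Thus $\kappa$ is a known divergence in
other coordinates. We are not aware of an earlier version of
Proposition~\ref{prop:matrix}, or of the regret bounds for general targets that
follow from it.

\subsection{A sharp finite-time rate transfer}

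We combine the accounts using two standard devices. One is a mixture over scales
\citep{robbins,howard}. The other is to freeze part of the capital at each
level, so that a past maximum is nearly retained \citep{dawid}. Let $K^{j,k}$ be
account $j$, frozen when it first reaches $e^k$. Let $\pi_j$ be the probability
weights on $\mathcal J$ proportional to $1/((j+2)\log^2(j+2))$. Define
\begin{equation}
  K_T=\frac12K^0_T+\frac12\sum_{j\in\mathcal J}\sum_{k\geq0}
  \frac{\pi_j}{(k+1)(k+2)}K^{j,k}_T.
  \label{eq:mixture}
\end{equation}
Each component stakes a predictable fraction of $\beta_t$. Hence $K$ is itself
the wealth of a bettor, which stakes a fraction in $(0,1]$ of $\beta_t$. Its
multipliers are at most $2\Lambda$, and it depends on neither $\alpha$ nor a
horizon. From now on $\tau_\alpha$ refers to this wealth. Put
$H_T=\log(3+\log T)$.

\begin{theorem}[Optimal finite-time rate transfer]
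\label{thm:main}
There are absolute constants $C_1,C_2$ with the following properties. On every
path in $\Bb$ and for every $T\geq1$, with $J_T=TI_S(\bar r_T)$,
\begin{align}
  \log K_T&\geq J_T-\tfrac12\log T-26\Lambda^2,
  \label{eq:main1}\\
  \log K_T&\geq J_T-H_T-2\log H_T-84\log(1+J_T)-C_1\Lambda^2.
  \label{eq:main2}
\end{align}
Define
\[
  c_T(\alpha)=\log\frac1\alpha+\min\Bigl\{\frac12\log T+26\Lambda^2,\ \
  H_T+86\log\Bigl(\log\frac1\alpha+H_T\Bigr)+C_2\Lambda^2\Bigr\}.
\]
Then $J_T\geq c_T(\alpha)$ implies $\tau_\alpha\leq T$. Under the null, with
probability at least $1-\alpha$, we have $J_T<c_T(\alpha)$ for all $T\geq1$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:main1} follows from \eqref{eq:base} and $K_T\geq K^0_T/2$.
For \eqref{eq:main2}, take $j$ from Proposition~\ref{prop:scale}, and let $k$ be
the integer part of the positive part of the lower bound there. Then
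$k\leq J_T$. Account $j$ has reached $e^k$ by time $T$ (at time $0$ if $k=0$), so
$K^{j,k}_T\geq e^k$. The negative logarithm of its weight in \eqref{eq:mixture}
is at most $H_T+2\log H_T+2\log(1+J_T)+C$. This proves \eqref{eq:main2}.

Suppose $K_T<1/\alpha$, and put $y=\log(1/\alpha)+H_T>1$. By \eqref{eq:main2},
\[
  J_T<y+2\log y+84\log(1+J_T)+C_1\Lambda^2.
\]
Since $84\log(1+J_T)\leq J_T/2+C$, this gives $1+J_T\leq C\Lambda^2y$.
Substituting back yields $J_T<y+86\log y+C_2\Lambda^2$. Together with
\eqref{eq:main1}, this shows that $J_T<c_T(\alpha)$. The last assertion follows
from Ville's inequality.
\end{proof}

\begin{corollary}[Euclidean form]
\label{cor:euclid}
Let $S$ be compact and convex, let $|\ip w{r_t}-h_S(w)|\leq B$ for all $w\in\Bb$
and all $t$, and let $D_T=\dist(\bar r_T,S)$. Run the bettor after the rescaling
of Section~\ref{sec:protocol}. Then, with $\Lambda=1$,
\[
  \log K_T\geq T\varphi(D_T/B)-\tfrac12\log T-26,
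  \qquad
  \tau_\alpha>T\ \Longrightarrow\ D_T<B\sqrt{\frac{2c_T(\alpha)}T}.
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:chord}(d).
\end{proof}

The corresponding radius in \citet{zhao} is
$a_T/T+2B\sqrt{(\log(1/\alpha)+\ell_T)/T}$, with $\ell_T=O(\log T)$. The first
term has disappeared, and the constant $2$ has become $\sqrt2$. At a fixed level,
$\ell_T$ has become $(1+o(1))\log\log T$.

\begin{corollary}[Expected rejection time]
\label{cor:time}
Let $M\subset\Bb$ be nonempty, closed, and convex, with $\gamma=\min_MI_S>0$. If
$m_t\in M$ almost surely for all $t$, then $\E\tau_\alpha<\infty$ and
\[
  \gamma\,\E\tau_\alpha\leq\log\frac{2\Lambda}\alpha
  +\frac12\log\E\tau_\alpha+26\Lambda^2.
\]
In particular,
$\gamma\,\E\tau_\alpha\leq\log\frac1\alpha+\frac12\log\log\frac1\alpha+O(1)$ as
$\alpha\to0$, uniformly over such processes.
\end{corollary}

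\begin{proof}
Let $\tau=\min\{\tau_\alpha,n\}$, so that $K_\tau\leq2\Lambda/\alpha$. The vector
$\E[\tau\bar r_\tau]/\E\tau=\E[\sum_{t\leq\tau}m_t]/\E\tau$ belongs to $M$.
Jensen's inequality under the law $\tau\,d\Pp/\E\tau$ therefore gives
$\E J_\tau\geq\gamma\,\E\tau$. Take expectations in \eqref{eq:main1} at time
$\tau$ and use $\E\log\tau\leq\log\E\tau$. This proves the inequality for $\tau$,
and hence bounds $\E\tau$ uniformly in $n$. Let $n\to\infty$.
\end{proof}

\subsection{Matching lower bounds}

The lower bounds apply classical arguments of \citet{wald}, \citet{shtarkov}, and
\citet{hartman} to laws supported on the endpoints of a suitable chord.

\begin{theorem}[Optimality for every target]
\label{thm:lower}
Suppose $S\neq\Bb$. Let $K'_T\geq0$ be measurable functions of
$(r_1,\dots,r_T)$ with $\E K'_T\leq1$ under every i.i.d.\ null law.
\begin{enumerate}[(i)]
  \item For every $x\in\Bb\setminus S$ there is an i.i.d.\ law with mean $x$ under
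  which $\limsup_TT^{-1}\log K'_T\leq I_S(x)$ almost surely. Under the same law,
  the rejection time $\tau$ of any level-$\alpha$ test satisfies
  $I_S(x)\,\E\tau\geq\log(1/\alpha)$.
  \item Let $h=\inf_{\norm w=1}h_S(w)$, which lies in $(-1,1)$. If, for some $T$,
  $\log K'_T\geq J_T-\ell$ on all paths, then
  $\ell\geq\frac12\log T+\log\frac{1-h}{2\sqrt2}$.
  \item Under some i.i.d.\ null law, $\limsup_TJ_T/\log\log T\geq1$ almost surely.
  Hence, if a test of level $\alpha<1$ rejects whenever $J_T\geq c'_T$, then
  $\limsup_Tc'_T/\log\log T\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $s$ minimize $\kappa(x,\cdot)$ over $S$. In the notation
\eqref{eq:chord}, let $P_1$ and $P_0$ be the laws on $\{e_+,e_-\}$ with means $x$
and $s$. Then $P_0$ is a null law, $0<p<1$, and
$\mathrm{KL}(P_1\|P_0)=I_S(x)$. Let $F_T$ be the likelihood ratio of $P_1$ to
$P_0$ after $T$ observations. Since $\E_{P_1}[K'_T/F_T]\leq1$, Markov's
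inequality and the Borel--Cantelli lemma give $K'_T\leq T^2F_T$ eventually,
$P_1$-almost surely. The strong law proves the first claim. If
$\E_{P_1}\tau<\infty$, then Wald's identity and Jensen's inequality give
\[
  I_S(x)\,\E_{P_1}\tau=\E_{P_1}\log F_\tau
  \geq-\log\E_{P_1}F_\tau^{-1}\geq-\log P_0(\tau<\infty)\geq\log\frac1\alpha.
\]

(ii) Separation gives $h<1$, and $h\geq-\norm{s^\circ}>-1$. There are unit
vectors $w$ with $hw\in S$ and $h_S(w)$ arbitrarily close to $h$. Indeed, if
$0\in S$, then $h\geq0$ and $h\Bb\subset S$. If $0\notin S$, take
$w=-s^\circ/\norm{s^\circ}$, for which $h_S(w)=h=-\norm{s^\circ}$.

Put $p=(1+h)/2$ and $p'=(1+h_S(w))/2$. The law with mass $p$ at $w$ and $1-p$ at
$-w$ is a null law. On a path with $i\geq p'T$ copies of $w$ and $T-i$ copies of
$-w$, Lemma~\ref{lem:chord}(b) gives $J_T\geq T\kl(i/T,p')$. Take expectations
and let $p'\to p$. We obtain
\[
  e^\ell\geq\sum_{pT<i\leq T}\binom Ti
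  \Bigl(\frac iT\Bigr)^i\Bigl(1-\frac iT\Bigr)^{T-i}
  \geq\frac{(1-p)T}{\sqrt{2T}}.
\]
The last step uses the standard Stirling bound: a summand with $0<i<T$ is at
least $\sqrt{T/(8i(T-i))}\geq1/\sqrt{2T}$, and the summand with $i=T$ is one.

(iii) Choose $x\in\Bb^\circ\setminus S$, with chord projection $s$. The normal
$\beta$ in \eqref{eq:normal} is nonzero because $L(x)\geq e^{I_S(x)}>1$. Put
$w=\beta/\norm\beta$ and $g=1-\norm s^2$. For small $\varepsilon>0$, the point
$s+\varepsilon w$ is at distance $\varepsilon$ from $S$. Since
$I_S(s+\varepsilon w)\leq\kappa(s+\varepsilon w,s)\to0$,
Lemma~\ref{lem:chord}(b) shows that its chord projection tends to $s$ as
$\varepsilon\downarrow0$. Hence \eqref{eq:kappa} gives
$I_S(s+\varepsilon w)=(1+o(1))\varepsilon^2/(2g)$.

Now sample from the law with mean $s$ on the endpoints of the chord through $s$
in direction $w$. Then $\bar r_T=s+\varepsilon_Tw$, where $T\varepsilon_T$ is a
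centered random walk with step variance $g$. By the law of the iterated
logarithm, $\limsup_T\varepsilon_T\sqrt{T/(2g\log\log T)}=1$ almost surely. This
proves the claim.
\end{proof}

Part (i), applied to a minimizer of $I_S$ over $M$, shows that the leading
constant in Corollary~\ref{cor:time} is minimax. A single test attains it for all
$M$.

\subsection{Controlled experiments}

We use the controlled game of \citet{zhao}, normalized as in
Section~\ref{sec:protocol}. Under a law $P$, an action $a$ produces a payoff in
$\Bb$ with mean $m_P(a)$. For a null class $\mathcal P_0$ and $w\in\Bb$, let
\[
  \mathcal A_0(w)=\bigl\{a:\ip w{m_P(a)}\leq h_S(w)
  \text{ for all }P\in\mathcal P_0\bigr\}.
\]
These sets are assumed to be nonempty and to admit a measurable selection. In
round $t$, let $w_t=\beta_t/\norm{\beta_t}$, with $w_t=0$ if $\beta_t=0$. The
controller plays any predictable action in $\mathcal A_0(w_t)$. Under the null,
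Nature may choose its law in $\mathcal P_0$ adaptively. The means $m_t$ need not
lie in $S$.

\begin{theorem}[Controlled reduction]
\label{thm:controlled}
Let $K$ be the wealth \eqref{eq:mixture}, and let
$\bar m_T=T^{-1}\sum_{t\leq T}m_t$.
\begin{enumerate}[(i)]
  \item Under every adaptive null, $K$ is a nonnegative supermartingale and all
  conclusions of Theorem~\ref{thm:main} hold. Almost surely,
  \[
    \limsup_{T\to\infty}\frac{T\dist(\bar r_T,S)^2}{2\log\log T}
    \leq\limsup_{T\to\infty}\frac{J_T}{\log\log T}\leq1.
  \]
  \item If $\ip{w_t}{r_t}\leq h_S(w_t)$ in every round, then $J_T\leq C\Lambda^2$
  and $\dist(\bar r_T,S)\leq C\Lambda/\sqrt T$ for all $T$.
  \item Under any law, $\liminf_TT^{-1}\log K_T\geq I_S(x)$ almost surely on the
  event $\bar m_T\to x$. In the setting and original units of
  Corollary~\ref{cor:euclid}, almost surely on the event
  $\liminf_T\dist(\bar m_T,S)\geq\delta$,
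  \[
    \liminf_{T\to\infty}\frac1T\log K_T\geq\varphi(\delta/B)
    \geq\frac{\delta^2}{2B^2}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
The stake is a predictable nonnegative multiple of $w_t$. Under the null, the
choice of action therefore makes the conditional mean of each multiplier at most
one. A nonnegative supermartingale is almost surely bounded, so \eqref{eq:main2}
and Lemma~\ref{lem:chord}(b) give (i). In (ii), no account ever exceeds one, and
Proposition~\ref{prop:scale} gives $J_T-82\log(1+J_T)\leq C\Lambda^2$.

For (iii), the Hilbert-valued martingale $\sum_t(r_t-m_t)/t$ is bounded in $L^2$
and so converges almost surely. By Kronecker's lemma,
$\norm{\bar r_T-\bar m_T}\to0$. Now apply \eqref{eq:main1} with the lower
semicontinuity of $I_S$, or Corollary~\ref{cor:euclid}.
\end{proof}

Passive tests are the games with a single action. Theorem~\ref{thm:lower}
therefore shows that the bound on $\limsup_TJ_T/\log\log T$ in (i) cannot be
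lowered in general. Taking $S=\{0\}$ shows that $\varphi(\delta/B)$ is the best
exponent that depends only on $\delta$ and $B$.

\section{Conclusion}

For payoffs in a Hilbert ball, the best log wealth that can be guaranteed from
the empirical mean is $TI_S(\bar r_T)$, up to a minimax regret of
$\frac12\log T+O(1)$. This holds for every proper convex target that meets the
open ball, whatever the dimension. Blackwell's projection step attains the bound
once Euclidean distance is replaced by relative entropy along chords. Reduced
stakes in the same direction give the optimal iterated-logarithm boundary.

Two questions remain. We do not know the correct dependence of the additive
constant on $\Lambda$, which matters only when the whole target is close to the
sphere. Also, if the payoffs are known to lie in a smaller set than the ball, our
guarantees still hold but a larger rate may be attainable.

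\section{Disclosure}

This manuscript, including its proofs, was produced by an AI system. It has not
been independently refereed.

\begin{thebibliography}{99}
\small

\bibitem[Abernethy et~al.(2011)]{abernethy}
J.~Abernethy, P.~L. Bartlett, and E.~Hazan.
Blackwell approachability and no-regret learning are equivalent.
In \emph{COLT}, 2011.

\bibitem[Belavkin and Staszewski(1982)]{bs}
V.~P. Belavkin and P.~Staszewski.
$C^*$-algebraic generalization of relative entropy and entropy.
\emph{Ann. Inst. H. Poincar\'e A}, 37:51--58, 1982.

\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6:1--8, 1956.

\bibitem[Dawid et~al.(2011)]{dawid}
A.~P. Dawid, S.~de~Rooij, G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk.
Insuring against loss of evidence in game-theoretic probability.
\emph{Statist. Probab. Lett.}, 81:157--162, 2011.

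\bibitem[Hartman and Wintner(1941)]{hartman}
P.~Hartman and A.~Wintner.
On the law of the iterated logarithm.
\emph{Amer. J. Math.}, 63:169--176, 1941.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Howard et~al.(2021)]{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon.
Time-uniform, nonparametric, nonasymptotic confidence sequences.
\emph{Ann. Statist.}, 49:1055--1080, 2021.

\bibitem[Janz(2026)]{janz}
D.~Janz.
Self-normalised Bennett inequalities for Hilbert-valued martingales.
arXiv:2608.15874, 2026.

\bibitem[Martinez-Taboada and Ramdas(2024)]{martinez}
D.~Martinez-Taboada and A.~Ramdas.
Empirical Bernstein in smooth Banach spaces.
arXiv:2409.06060, 2024.

\bibitem[Matsumoto(2013)]{matsumoto}
K.~Matsumoto.
A new quantum version of $f$-divergence.
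arXiv:1311.4722, 2013.

\bibitem[Nishiyama and Sason(2020)]{nishiyama}
T.~Nishiyama and I.~Sason.
On relations between the relative entropy and $\chi^2$-divergence,
generalizations and applications.
\emph{Entropy}, 22(5):563, 2020.

\bibitem[Orabona and Jun(2021)]{orabonajun}
F.~Orabona and K.-S. Jun.
Tight concentrations and confidence sequences from the regret of universal
portfolio.
arXiv:2110.14099, 2021.

\bibitem[Orabona and P\'al(2016)]{orabonapal}
F.~Orabona and D.~P\'al.
Coin betting and parameter-free online learning.
In \emph{NeurIPS}, 2016.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Robbins(1970)]{robbins}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{Ann. Math. Statist.}, 41:1397--1409, 1970.

\bibitem[Ruibal Ortigueira et~al.(2025)]{ruibal}
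M.~Ruibal Ortigueira, R.~de~Keijzer, L.~Visser, O.~Tse, and S.~Kokkelmans.
Strengthening the quantum data processing inequality for maximal
$f$-divergences via unraveling.
arXiv:2511.22976, 2025.

\bibitem[Ryu and Wornell(2024)]{ryu}
J.~J. Ryu and G.~W. Wornell.
Gambling-based confidence sequences for bounded random vectors.
arXiv:2402.03683, 2024.

\bibitem[Saha and Ramdas(2026)]{saha}
A.~Saha and A.~Ramdas.
Beyond least-favorable distribution pairs: asymptotically instance-optimal
robust hypothesis testing.
arXiv:2611.02130, 2026.

\bibitem[Sandoval et~al.(2026)]{sandoval}
R.~J. Sandoval, I.~Waudby-Smith, and M.~I. Jordan.
Multi-armed sequential hypothesis testing by betting.
arXiv:2603.17925, 2026.

\bibitem[Shafer(2021)]{shafer}
G.~Shafer.
Testing by betting: a strategy for statistical and scientific communication.
\emph{J. Roy. Statist. Soc. A}, 184:407--431, 2021.

\bibitem[Shekhar and Ramdas(2024)]{shekhar}
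S.~Shekhar and A.~Ramdas.
Nonparametric two-sample testing by betting.
\emph{IEEE Trans. Inform. Theory}, 70:1178--1203, 2024.

\bibitem[Shimkin(2016)]{shimkin}
N.~Shimkin.
An online convex optimization approach to Blackwell's approachability.
\emph{J. Mach. Learn. Res.}, 17(129):1--23, 2016.

\bibitem[Shtarkov(1987)]{shtarkov}
Yu.~M. Shtarkov.
Universal sequential coding of single messages.
\emph{Probl. Inf. Transm.}, 23(3), 1987.

\bibitem[Ville(1939)]{ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem[Wald(1945)]{wald}
A.~Wald.
Sequential tests of statistical hypotheses.
\emph{Ann. Math. Statist.}, 16:117--186, 1945.

\bibitem[Waudby-Smith et~al.(2025)]{waudby}
I.~Waudby-Smith, R.~J. Sandoval, and M.~I. Jordan.
Universal log-optimality for general classes of e-processes and sequential
hypothesis tests.
arXiv:2504.02818, 2025.

\bibitem[Zhao(2026)]{zhao}
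J.~Zhao.
From approachability residuals to anytime-valid evidence: the online convex
geometry of testing by betting.
arXiv:2608.09450, 2026.

\end{thebibliography}

\appendix
\section{Auxiliary Derivations}

\subsection{The cost of the pseudo-observation}
\label{app:smoothing}

We prove \eqref{eq:smoothing}. The first step is a lower bound on $\theta(0)$.
Let $x\in\Bb^\circ\setminus S$ have chord projection $s$. In the notation
\eqref{eq:chord}, put
\[
  \lambda_+=\frac qp>1,\qquad\lambda_-=\frac{1-q}{1-p}<1,\qquad
  y=\frac12\log\frac{\lambda_+}{\lambda_-}.
\]
For $A=\rho(x)$ and $W=\rho(s)$, formula \eqref{eq:congruence} gives
\[
  AR=V\diag\Bigl(\frac{\lambda_\pm}{\lambda_\pm+u}\Bigr)V^{-1},\qquad
  WR=V\diag\Bigl(\frac1{\lambda_\pm+u}\Bigr)V^{-1}.
\]
The rank-one idempotent $\Pi=V\diag(1,0)V^{-1}$ has squared Frobenius norm
$1+\Gamma$ for some $\Gamma\geq0$. For real $c_1,c_2$, the matrix
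$V\diag(c_1,c_2)V^{-1}=c_2\Id+(c_1-c_2)\Pi$ then has squared Frobenius norm
$c_1^2+c_2^2+\Gamma(c_1-c_2)^2$. Evaluating the integrals \eqref{eq:derivatives}
at $z=\rho(0)=\Id/2$, we find
\begin{align*}
  L(0)&=\sqrt{\lambda_+\lambda_-}
  \Bigl\{\cosh y+\Gamma\Bigl(\cosh y-\frac y{\sinh y}\Bigr)\Bigr\},\\
  \theta(0)&=\log\sqrt{\lambda_+\lambda_-}-\Gamma(y\coth y-1).
\end{align*}
In particular, $\lambda_+\leq2L(0)\leq2\Lambda$. We have
$\sqrt{\lambda_+\lambda_-}=\lambda_+e^{-y}\geq e^{-y}$,
$y\coth y-1\leq\min\{y,y^2\}$, and
\[
  e^{-y}\Bigl(\cosh y-\frac y{\sinh y}\Bigr)\geq\frac{(1-e^{-y})^2}2
  \geq\frac{y^2}{2(1+y)^2}.
\]
Since $\min\{y,y^2\}\leq(y+3)y^2/(1+y)^2$, it follows that
\begin{equation}
  -\theta(0)\leq(y+3)\Bigl(1+\frac{\Gamma y^2}{(1+y)^2}\Bigr)
  \leq(2y+6)L(0)\leq\Lambda\Bigl(6+\log\frac{2\Lambda}{\lambda_-}\Bigr).
  \label{eq:theta0}
\end{equation}

Now fix $T$. For $\zeta\in[0,\nu]$, let $x(\zeta)=T\bar r_T/(T+\zeta)$ and
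$f(\zeta)=(T+\zeta)I_S(x(\zeta))$, so that $f(0)=J_T$ and $f(\nu)=\Phi_T$.
Convexity of $I_S$ shows that $f$ is convex and that
\[
  f(\zeta)\leq J_T+\zeta I_S(0)\leq J_T+\tfrac1{10}.
\]
This proves the upper bound in \eqref{eq:smoothing}. Together with lower
semicontinuity, it also shows that $f$ is continuous at $0$. For $\zeta>0$, let
$\theta_\zeta$ be the function $\theta$ attached to $x(\zeta)$ and its chord
projection. By \eqref{eq:normal},
$f(\zeta')\geq T\theta_\zeta(\bar r_T)+\zeta'\theta_\zeta(0)$ for all
$\zeta'\in[0,\nu]$, with equality at $\zeta'=\zeta$. So $\theta_\zeta(0)$ is a
subgradient of $f$ at $\zeta$, and
\[
  J_T-\Phi_T=-\int_0^\nu\theta_\zeta(0)\,d\zeta.
\]

Suppose $x(\zeta)\notin S$. We bound the corresponding $1/\lambda_-$ in two ways.
First, $\norm{x(\zeta)}\geq2q-1$, so
\[
  \lambda_-\geq1-q\geq\frac{1-\norm{x(\zeta)}}2
  =\frac{T-T\norm{\bar r_T}+\zeta}{2(T+\zeta)}
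  \geq\frac\zeta\nu\cdot\frac{1-\norm{x_T}}2.
\]
Second, the same display gives $(T+\zeta)(1-q)\geq\zeta/2$. Since
$q\log(q/p)\geq q-p$, we have $\kl(q,p)\geq(1-q)(1/\lambda_--1+\log\lambda_-)$.
Using $\log v\leq v/2$ with $v=1/\lambda_-$, we get
\[
  J_T+\frac1{10}\geq f(\zeta)\geq\frac\zeta2\Bigl(\frac1{2\lambda_-}-1\Bigr),
  \qquad\text{so that}\qquad
  \frac1{\lambda_-}\leq\frac{4(1+J_T)}\zeta.
\]
The two bounds together say that $2\Lambda/\lambda_-\leq Y_T\nu/\zeta$. By
\eqref{eq:theta0},
\[
  -\theta_\zeta(0)\leq\Lambda\bigl(6+\log(Y_T\nu/\zeta)\bigr).
\]
This also holds when $x(\zeta)\in S$, because then $\theta_\zeta\equiv0$. The
right side integrates over $(0,\nu)$ to
$\Lambda\nu(7+\log Y_T)=(7+\log Y_T)/2$, which completes the proof of
\eqref{eq:smoothing}.

\subsection{Uniqueness and measurability of the projection}
\label{app:measurable}

Let $x\in\Bb^\circ$, and let $s$ minimize $\kappa(x,\cdot)$ over $S$. If
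$x\in S$, then $s=x$ and $\kappa(x,s')\geq\frac12\norm{s'-s}^2$. Otherwise, for
each $u$, fix in \eqref{eq:variational} the vector $v$ that is optimal at
$(x,s)$. Its norm is at least $\norm{x-s}$. Integrating over $u$ gives a
quadratic minorant of $\kappa(x,\cdot)$ that is tangent at $s$. First-order
optimality then yields
\[
  \kappa(x,s')\geq\kappa(x,s)+\tfrac14\norm{x-s}^2\norm{s'-s}^2
  \qquad(s'\in S).
\]
In both cases the minimizer is unique, and every minimizing sequence converges to
it. Enumerate a countable dense subset of $S\cap\Bb^\circ$. By continuity of
$\kappa$, the value $I_S(x)$ is the infimum of $\kappa(x,\cdot)$ over this
subset, so $I_S$ is Borel on $\Bb^\circ$. The first element $s'$ of the subset
with $\kappa(x,s')<I_S(x)+1/n$ is a Borel function of $x$. As $n\to\infty$, it
converges to the chord projection, which is therefore Borel.

\end{document}
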